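# On the cost of removing the bias of K-fold cross validation with stable learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aghbalou, Portier and Sabourin proved that Burman's bias corrected K-fold cross-validation estimates the risk of an $O(1/n)$-uniformly stable algorithm at rate $n^{-1/2}$. Their argument needs stability at the training points. We assume stability only at an independent test point. This admits interpolating rules, and it makes Burman's correction inconsistent. We introduce a multilevel correction that uses at most $2K+\log_2\log_2 n$ fits. Under the weaker assumption it satisfies an exponential error bound in which the dominant stability term of the earlier bound is divided by $K$. We then determine, up to universal constants, the smallest error attainable with $B$ fits, as a function of $B$, the sample size, the stability constant and the confidence level. For stability of order $1/n$ and fixed $B$, this error is of order $n^{-(2^B-1)/(2^{B+1}-1)}$. The rate $n^{-1/2}$ is attainable if and only if $B\ge\log_2\log_2 n-O(1)$. The same rates hold in mean square for unbounded losses under mean-square stability.

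## 1 INTRODUCTION

Cross-validation (CV; Stone, 1974) estimates the risk of a predictor by refitting the algorithm on parts of the sample. In K-fold CV each refit sees only $n_T=n-n/K$ observations, which creates a bias. Aghbalou, Portier and Sabourin (2023) showed that uniform stability does not make this bias vanish, and they analyzed the correction of Burman (1989). Write $p=\log(1/\delta)$. For a loss bounded by $L$ and stability constants $(\beta_t)$, their main theorem bounds the error of the corrected estimate, with probability at least $1-6\delta$, by

$$2(\beta_n+\beta_{n_T})+(3L+6n_T\beta_{n_T})\sqrt{2p/n}.\tag{1.1}$$

The proof uses stability at the training points. Under that hypothesis the training error is already a good estimate of the risk. The theorem therefore leaves out the algorithms for which validation matters most, such as those that interpolate their data. Its authors propose weakening the hypothesis as a direction for further work. We address the following question:

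- If an algorithm is stable only at fresh test points, can the bias of K-fold CV still be removed, and how many fits does this take?

**Related Work on Risk Estimation with Stable Learners.** The generalization bound of Bousquet and Elisseeff (2002) for $\beta$-uniformly stable algorithms was improved by Feldman and Vondrák (2019) and by Bousquet, Klochkov and Zhivotovskiy (2020). Nguyen-Cung and Nguyen (2026a) removed the last logarithmic factor and obtained the order $\beta p+L\sqrt{p/n}$. This is sharp for the training error (Dewasurendra, 2026; Nguyen-Cung and Nguyen, 2026b). All these results require stability at the training points.

Kale, Kumar and Vassilvitskii (2011), Abou-Moustafa and Szepesvári (2017), Bayle et al. (2020) and Zou, Rahnama Rad and Maleki (2026) study ordinary K-fold CV under stability at a test point. With the risk of the full-sample predictor as target, its bias is of order $1/K$ when the risk has stability of order $1/n$. About $\sqrt n$ folds are then needed for root-$n$ accuracy. Nachum, Urbanke and Weinberger (2026) prove lower bounds for K-fold CV itself, and Luo and Barber (2024) study the limits of black-box evaluation. These works do not determine the best error attainable with a given number of fits.

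Two ideas are borrowed from other fields. The telescoping form of our correction is that of multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). Doubly exponential grids, and the resulting $\log\log$ thresholds, appear in batched bandits (Perchet et al., 2016; Gao et al., 2019).

**Contributions and Outline.** Section 2 states the assumptions. Section 3 gives context: it records what the recent moment inequality yields for Burman's correction, and shows that this correction fails under our assumption. The main results are in Sections 4 to 6.

1. We prove a lower bound for every estimator that uses $B$ fits (Theorem 4.1). In particular, no correction with a bounded number of fits satisfies (1.1) under the weaker assumption.
2. We give a correction of K-fold CV that needs no tuning and uses at most $2K+\log_2\log_2n$ fits. Under the weaker assumption, its error is at most $L\sqrt{2p/n}+C\beta(p+\sqrt{np}/K)$ (Theorem 5.1). This yields a model selection guarantee (Section 6).
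3. With tuned block sizes, the same construction matches the lower bound for every $B$, up to a universal constant (Theorem 5.2).

## 2 SETTING AND WORKING ASSUMPTIONS

### 2.1 Notations

Let $\mathcal D=(O_1,\dots,O_n)$, $n\ge4$, be i.i.d. with law $P$ on a space $\mathcal Z$, and let $O\sim P$ be independent of $\mathcal D$. The algorithm $\mathcal A$ is deterministic, measurable, and invariant under reordering of its input. Its output on $(O_i)_{i\in T}$ is $\mathcal A(T)$. For a loss $\ell$, set

$$\mathcal R[\mathcal A(T)]=\mathbb E[\ell(\mathcal A(T),O)\mid\mathcal D],\qquad \widehat{\mathcal R}[g,V]=\frac1{|V|}\sum_{i\in V}\ell(g,O_i).$$

The target is the random variable $\mathcal R_n=\mathcal R[\mathcal A([n])]$.

For $K\ge2$ dividing $n$, let $V_1,\dots,V_K$ be consecutive folds of equal size, and let $T_j=[n]\setminus V_j$. The K-fold estimate and Burman's corrected estimate are

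$$\widehat{\mathcal R}_{CV}=\frac1K\sum_{j}\widehat{\mathcal R}[\mathcal A(T_j),V_j],\qquad
\widehat{\mathcal R}^{corr}_{CV}=\widehat{\mathcal R}_{CV}+\widehat{\mathcal R}[\mathcal A([n]),[n]]-\frac1K\sum_j\widehat{\mathcal R}[\mathcal A(T_j),[n]].$$

Throughout, $p=\log(1/\delta)$. The letters $c$ and $C$ denote positive universal constants whose values may change.

**Definition 2.1.** A *$B$-fit estimator* observes $\mathcal D$ and successively chooses sets $V_1,\dots,V_B\subset[n]$. After the $k$-th choice it receives the $n$ losses $\ell(\mathcal A([n]\setminus V_k),O_i)$, $i\in[n]$. It has no other access to $\mathcal A$ or $\ell$. The sizes $|V_k|\ge0$ are fixed in advance, but the sets may be chosen adaptively and at random. The output is any measurable function of the observations and of the estimator's own randomness.

This covers hold-out, K-fold CV, repeated random splitting, Burman's correction, and extrapolation of learning curves on a fixed grid.

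### 2.2 Stability at a Test Point

Fix $0<\beta\le L$, and let $\Delta_t=\ell(\mathcal A([t]),O)-\ell(\mathcal A([t-1]),O)$.

**Assumption 1 (Out-of-sample stability).** We have $|\ell|\le L$, and $|\Delta_t|\le\beta$ almost surely for $n/2\le t\le n$.

**Assumption 2 (Mean-square stability).** We have $\|\ell(\mathcal A([t]),O)\|_2\le L$ and $\|\Delta_t\|_2\le\beta$ for $n/2\le t\le n$.

*Uniform stability* requires the bound in Assumption 1 for every sample and every test point, training points included. It implies Assumption 1, which implies Assumption 2.

The first implication is strict. Consider square loss regression with bounded responses, a bounded kernel $k$ and a non-atomic input distribution. On $t$ points, use the minimum norm interpolant for the kernel $k(u,u')+t\lambda\mathbf 1\{u=u'\}$, with $\lambda>0$ fixed. Away from the training inputs it equals kernel ridge regression, so Assumption 1 holds with $\beta=O(1/n)$. Its training error is zero whatever the noise level.

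**Remark 2.1.** Definition 2.1 of Aghbalou et al. is worded as an almost sure bound, but their proof applies it at training points. Bound (1.1) must therefore be read under uniform stability. Proposition 3.2 shows that it is false under Assumption 1 alone.

For $i\in V$, write $\lambda(V,i)=\ell(\mathcal A([n]\setminus V),O_i)$. Set $q=\infty$ under Assumption 1 and $q=2$ under Assumption 2.

**Fact 2.1.** If $i\in V\cap V'$ and $|V|,|V'|\le n/2$, then $\|\lambda(V,i)-\lambda(V',i)\|_q\le\beta|V\triangle V'|$.

To see this, pass from $V$ to $V\cap V'$ and then to $V'$, one index at a time. The point $O_i$ never belongs to the training set.

## 3 THE REACH OF BURMAN'S CORRECTION

The first proposition follows quickly from the inequality of Nguyen-Cung and Nguyen (2026a). It is the natural update of (1.1), and serves as our benchmark.

**Proposition 3.1.** *Suppose that $|\ell|\le L$ and that $\mathcal A$ is uniformly stable with constant $\beta$. For $\delta\le e^{-2}$, with probability at least $1-3\delta$,*

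$$|\widehat{\mathcal R}^{corr}_{CV}-\mathcal R_n|\le L\sqrt{2p/n}+C\beta p .$$

The proof is in Appendix C.1. Without stability at the training points, both classical estimates fail.

**Proposition 3.2.** *There is a problem satisfying Assumption 1 for every $\beta>0$ in which $\widehat{\mathcal R}^{corr}_{CV}-\mathcal R_n=-L/K$ almost surely. For each $\beta$, there is a problem satisfying Assumption 1 in which $\widehat{\mathcal R}_{CV}-\mathcal R_n=\min(L,n\beta/K)$.*

*Proof.* If all training losses vanish, then $\widehat{\mathcal R}^{corr}_{CV}=(1-1/K)\widehat{\mathcal R}_{CV}$. For the first claim, let $P$ be uniform on $[0,1]$, with loss $0$ at the training points and $L$ elsewhere. For the second, let the loss after training on $t$ points be the constant $\min\{L,\beta(n-t)_+\}$. ∎

When $\beta$ is of order $L/n$, both estimates thus need $K\gtrsim\sqrt n$ to reach the rate $n^{-1/2}$.

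## 4 LOWER BOUND FOR ESTIMATORS WITH A BUDGET OF FITS

Put $x=\beta p/L$. Let $B_0$ be the smallest integer $k\ge1$ with $2^{-2^k}\le x$, so that $B_0=\lceil\log_2\log_2(1/x)\rceil$ when $x\le1/4$. Define

$$\alpha_B=\frac{2^B-1}{2^{B+1}-1},\qquad
\Phi_B(x)=\begin{cases}x^{\alpha_B},&B\le B_0,\\[2pt] \sqrt{x/(B-B_0)},&B>B_0,\end{cases}$$

and

$$\rho_B(\delta)=L\min\Big\{1,\ \sqrt{p/n}+x+\Phi_B(x)\Big\}.\tag{4.1}$$

The terms $\sqrt{p/n}+x$ give the benchmark of Proposition 3.1. The term $\Phi_B(x)$ is the price of a limited budget.

**Theorem 4.1.** *Let $B\ge1$ and $\delta\le e^{-6}$. For every $B$-fit estimator $\widehat{\mathcal R}$ on $\mathcal Z=[0,1]$, there is a problem $(P,\mathcal A,\ell)$ satisfying Assumption 1 such that*

$$\mathbb P\big(|\widehat{\mathcal R}-\mathcal R_n|>c\,\rho_B(\delta)\big)>\delta .$$

*If also $\delta\le(2B+2)^{-3}$, the same holds for estimators that choose the sizes $|V_k|$ adaptively.*

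*Sketch of proof.* We build a loss that vanishes at training points. At any other point it is a random $\beta$-Lipschitz function of the number of omitted observations, with one independent sign for each dyadic scale $M$. The sign at scale $M$ has amplitude of order $\beta M$, and is visible only in fits that omit fewer than $M$ points.

Biasing this sign shifts the risk by order $\varepsilon$. To detect the shift, the validation sets smaller than $M$ must contain about $p(\beta M/\varepsilon)^2$ points in total. This holds at every scale, which limits how fast the sorted validation sizes can grow. Yet they must add up to about $pL^2/\varepsilon^2$. Solving the resulting recursion gives $\Phi_B$. Details are in Appendix C.2.

## 5 MULTILEVEL CORRECTED K-FOLD WITH STABLE LEARNERS

The correction compares held-out losses with other held-out losses, and never uses a training loss. Two models that each omit few points are close, so few test points suffice to estimate their difference in risk.

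Choose integers $K,J\ge1$ and reals $\mu\ge1$, $z\in(0,1]$ such that $K\lceil\mu\rceil\le n$ and $\lceil\mu\rceil\le n/2$. For $0\le d<J$, set

$$r_d=\lceil K2^{-d}\rceil,\qquad m_d=\lceil\mu\,4^{-d}z^{2^d-1}\rceil,\qquad n_d=r_dm_d .$$

All three sequences are nonincreasing. At level $d$, split $[n_d]$ into $r_d$ consecutive blocks of size $m_d$. For $i\le n_d$, let $V_{d,i}$ be the block containing $i$, and put $\ell_{d,i}=\lambda(V_{d,i},i)$. Each model is thus trained on the whole sample except one block. Define

$$\widehat{\mathcal R}_{ML}=\frac1{n_0}\sum_{i\le n_0}\ell_{0,i}+\sum_{d=1}^{J-1}\frac1{n_d}\sum_{i\le n_d}(\ell_{d,i}-\ell_{d-1,i}).\tag{5.1}$$

Since $r_d\le1+(K-1)2^{-d}$, this takes at most $J+2(K-1)$ fits.

For $K\ge2$ dividing $n$, the *multilevel corrected K-fold* is (5.1) with

$$\mu=n/K,\qquad z=1/2,\qquad J=1+\lceil\log_2\log_2n\rceil .$$

Its first term is exactly $\widehat{\mathcal R}_{CV}$. It does not depend on $\beta$, $L$ or $\delta$.

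**Theorem 5.1.** *The multilevel corrected K-fold uses at most $2K+\log_2\log_2n$ fits. Under Assumption 1, for $\delta\le e^{-2}$, with probability at least $1-5\delta$,*

$$|\widehat{\mathcal R}_{ML}-\mathcal R_n|\le L\sqrt{\frac{2p}{n}}+C\beta\Big(p+\frac{\sqrt{np}}K\Big).$$

*Under Assumption 2, $\|\widehat{\mathcal R}_{ML}-\mathcal R_n\|_2\le L/\sqrt n+C\beta(1+\sqrt n/K)$.*

*Sketch of proof.* Averaged over all orderings of the data, (5.1) telescopes to the leave-one-out estimate. Level $d$ deviates from its average on the scale $\beta m_{d-1}/\sqrt{n_d}$, and the block sizes make these scales geometrically summable. It remains to bound the error of leave-one-out. See Appendix C.3.

Other choices of the parameters match the lower bound.

**Theorem 5.2.** *Let $B\ge1$ and $\delta\le e^{-6}$. There is a $B$-fit estimator, depending only on $(n,B,\beta,L,\delta)$, such that under Assumption 1*

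$$\mathbb P\big(|\widehat{\mathcal R}-\mathcal R_n|>C\rho_B(\delta)\big)\le\delta .$$

*Hence the minimax error of $B$-fit estimators at confidence $1-\delta$ is $\rho_B(\delta)$, up to universal constants. Under Assumption 2, their minimax root mean squared error is $\rho_B(e^{-6})$, up to universal constants.*

The proof is in Appendix C.4.

**Corollary 5.1.** *Let $\beta=\kappa/n$, with $\kappa$, $L$ and $\delta\le e^{-6}$ fixed. For fixed $B$, the minimax error is of order $n^{-\alpha_B}$. For $B=1,2,3,4$ this gives*

$$n^{-1/3},\quad n^{-3/7},\quad n^{-7/15},\quad n^{-15/31}.$$

*With $B=B_n$, the minimax error is $O(n^{-1/2})$ if and only if $B_n\ge\log_2\log_2n-O(1)$.*

*Proof.* Here $x\asymp1/n$ and $B_0=\log_2\log_2n+O(1)$. For $B>B_0$ we have $\Phi_B(x)\le\sqrt x$. For $B\le B_0$ we have $\Phi_B(x)=\sqrt x\cdot x^{-1/(2^{B+2}-2)}$, and the last factor is bounded exactly when $2^B\gtrsim\log n$. ∎

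**Discussion.** Compared with (1.1), Theorem 5.1 has a weaker hypothesis and replaces $3L$ by $L$. It also reduces the stability term from order $\beta\sqrt{np}$ to order $\beta p+\beta\sqrt{np}/K$. Its proof uses stability only at sample sizes $t\ge n_T$, so one may take $\beta=\beta_{n_T}$ when $(\beta_t)$ is decreasing.

Theorem 5.2 recovers the full benchmark $\beta p+L\sqrt{p/n}$ without stability at the training points, using

$$B_0+\big\lceil\min\{n\beta/L,\ L/(\beta p)\}\big\rceil$$

fits. It does not improve on that benchmark for uniformly stable algorithms. The lower bound concerns the access model of Definition 2.1, so it does not restrict methods that use the algorithm's internal form, such as closed-form leave-one-out formulas.

## 6 APPLICATION TO MODEL SELECTION

Let $(\mathcal A^{(m)})_{m\in\mathcal M}$ be a finite family of algorithms. Let $\widehat m$ minimize the multilevel corrected K-fold estimate.

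**Proposition 6.1.** *Suppose that every $\mathcal A^{(m)}$ satisfies Assumption 1. Let $\delta\le e^{-2}$ and $p'=\log(|\mathcal M|/\delta)$. With probability at least $1-5\delta$,*

$$\mathcal R[\mathcal A^{(\widehat m)}([n])]-\min_{m}\mathcal R[\mathcal A^{(m)}([n])]\le2L\sqrt{\frac{2p'}n}+C\beta\Big(p'+\frac{\sqrt{np'}}K\Big).$$

*Proof.* The left side is at most twice the largest estimation error over $\mathcal M$. Apply Theorem 5.1 with $\delta/|\mathcal M|$ and take a union bound. ∎

The family may mix interpolating and regularized rules. Burman's criterion is unsuitable for such a family, because it multiplies the K-fold score of every interpolating rule by $1-1/K$.

## 7 Conclusion

Stability at a fresh test point suffices to remove the bias of K-fold CV. The best accuracy attainable with a given number of fits is (4.1). In the common case $\beta\asymp1/n$, root-$n$ accuracy costs $\log_2\log_2n+O(1)$ fits, whereas ordinary and Burman-corrected K-fold need order $\sqrt n$ in the worst case. Two questions remain open here: whether (4.1) can be attained for all budgets without knowing $\beta$, and how much adaptive validation sizes can help when $\delta>(2B+2)^{-3}$.

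## References

- Abou-Moustafa, K. and Szepesvári, C. (2017). An a priori exponential tail bound for k-folds cross-validation. arXiv:1706.05801.
- Aghbalou, A., Portier, F. and Sabourin, A. (2023). On the bias of K-fold cross validation with stable learners. *AISTATS*. arXiv:2202.10211.
- Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020). Cross-validation confidence intervals for test error. *NeurIPS*.
- Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR* 2.
- Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. *COLT*.
- Burman, P. (1989). A comparative study of ordinary cross-validation, v-fold cross-validation and the repeated learning-testing methods. *Biometrika* 76.
- Dewasurendra, P. (2026). The sharp tail of uniform stability. arXiv:2608.24098.
- Feldman, V. and Vondrák, J. (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*.
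- Gao, Z., Han, Y., Ren, Z. and Zhou, Z. (2019). Batched multi-armed bandits problem. *NeurIPS*.
- Giles, M. (2008). Multilevel Monte Carlo path simulation. *Operations Research* 56.
- Heinrich, S. (2001). Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*.
- Kale, S., Kumar, R. and Vassilvitskii, S. (2011). Cross-validation and mean-square stability. *ICS*.
- Luo, Y. and Barber, R. F. (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.
- Maurey, B. (1979). Construction de suites symétriques. *C. R. Acad. Sci. Paris* 288.
- Nachum, I., Urbanke, R. and Weinberger, T. (2026). Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859.
- Nguyen-Cung, T. and Nguyen, B. T. (2026a). Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870.
- Nguyen-Cung, T. and Nguyen, B. T. (2026b). Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677.
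- Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics* 44.
- Stone, M. (1974). Cross-validatory choice and assessment of statistical predictions. *JRSS B* 36.
- Zou, H., Rahnama Rad, K. and Maleki, A. (2026). A stability theory of cross-validation: bias and variance in high dimensions. arXiv:2612.22189.

## A MAIN TOOLS

**Proposition A.1** (Nguyen-Cung and Nguyen, 2026a, Theorem 1 with $M=0$). *Let $Z_1,\dots,Z_n$ be independent. Let $g_1,\dots,g_n$ be bounded functions of $Z$ with $\mathbb E[g_i\mid Z_i]=\mathbb E[g_i\mid Z_{-i}]=0$. Suppose that changing $Z_j$, $j\ne i$, changes $g_i$ by at most $b$. Then $\|n^{-1}\sum_ig_i\|_p\le16pb$ for all $p\ge2$.*

By Markov's inequality, $|n^{-1}\sum_ig_i|\le16e\,pb$ with probability at least $1-e^{-p}$.

It suffices that the last hypothesis hold almost surely when $Z_j$ is replaced by an independent copy. Indeed, take increasing finite partitions of the coordinate spaces whose products generate a $\sigma$-field making all $g_i$ measurable. The cell averages of the $g_i$ satisfy all the hypotheses on the finite product space of cells of positive probability, and they converge to $g_i$ in $L^p$.

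The next lemma is a weighted form of Maurey's (1979) martingale argument.

**Lemma A.1.** *Let $Y=f(\mathcal D)$, and let $\overline Y$ be its average over all orderings of $\mathcal D$. Suppose that exchanging $O_s$ and $O_t$ changes $Y$ by at most $a_s+a_t$ in $L^q$, for all $s,t$. Put $v^2=\sum_ta_t^2$. If $q=2$, then $\|Y-\overline Y\|_2\le2v$. If $q=\infty$, then $\mathbb Ee^{u(Y-\overline Y)}\le e^{2u^2v^2}$ for all real $u$.*

*Proof.* Relabel so that $a_1\ge\dots\ge a_n$. Let $\sigma$ be an independent uniform permutation, and put $F(\sigma)=f(O_{\sigma(1)},\dots,O_{\sigma(n)})$. Then $Y-\overline Y$ has the law of $F(\sigma)-\mathbb E[F(\sigma)\mid\mathcal D]$.

Let $\mathcal G_t$ be generated by $\mathcal D,\sigma(1),\dots,\sigma(t)$. Let $\tau$ be independent and uniform on $\{t,\dots,n\}$. Given $\mathcal G_t$, the permutation $\sigma\circ(t\ \tau)$ is uniform among those that agree with $\sigma$ on $[t-1]$. So the $t$-th martingale increment of $F(\sigma)$ equals

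$$\mathbb E[F(\sigma)-F(\sigma\circ(t\ \tau))\mid\mathcal G_t],$$

and its $L^q$ norm is at most $2a_t$. Conclude by orthogonality if $q=2$, and by Hoeffding's lemma if $q=\infty$. ∎

## B INTERMEDIATE RESULTS

Write $\bar\ell(T,o)=\ell(\mathcal A(T),o)-\mathcal R[\mathcal A(T)]$. When $|\ell|\le L$, put $\psi_t(o)=\mathbb E\,\bar\ell([t],o)$. The variable $\psi_t(O)$ is centered and lies in an interval of length $2L$. Hoeffding's inequality gives

$$\mathbb P\Big(\Big|\frac1n\sum_i\psi_t(O_i)\Big|>L\sqrt{2p/n}\Big)\le2\delta.\tag{B.1}$$

Let $\widehat{\mathcal R}_{(m)}$ be the average of $\lambda(V,i)$ over all pairs $i\in V$ with $|V|=m$. This is the leave-$m$-out estimate. Fact 2.1 with $V'=\{i\}$ gives, for $m\le n/2$,

$$\|\widehat{\mathcal R}_{(m)}-\widehat{\mathcal R}_{(1)}\|_q\le\beta(m-1).\tag{B.2}$$

**Lemma B.1.** *Under Assumption 1 and for $\delta\le e^{-2}$, with probability at least $1-3\delta$,*
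$$|\widehat{\mathcal R}_{(1)}-\mathcal R_n|\le L\sqrt{2p/n}+C\beta p.$$
*Under Assumption 2, $\|\widehat{\mathcal R}_{(1)}-\mathcal R_n\|_2\le L/\sqrt n+2\beta$.*

*Proof.* Let $h_i=\bar\ell([n]\setminus\{i\},O_i)$. By Jensen's inequality, $\|\mathcal R[\mathcal A([n]\setminus\{i\})]-\mathcal R_n\|_q\le\beta$. So $\widehat{\mathcal R}_{(1)}-\mathcal R_n$ is within $\beta$ of $n^{-1}\sum_ih_i$ in $L^q$.

Under Assumption 1, the functions $h_i-\psi_{n-1}(O_i)$ satisfy the almost sure form of Proposition A.1 with $b=4\beta$. Combine this with (B.1).

Under Assumption 2 we use a standard covariance identity (see, e.g., Zou et al., 2026, proof of Theorem 2.1). For $i\ne k$, let $h_i^k=\bar\ell([n]\setminus\{i,k\},O_i)$. This variable does not depend on $O_k$, while $h_k$ and $h_k^i$ have mean zero when $O_k$ is integrated out. The same holds with $i$ and $k$ exchanged. Therefore

$$\mathbb E h_ih_k=\mathbb E(h_i-h_i^k)(h_k-h_k^i)\le\beta^2,$$

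by Cauchy–Schwarz and because conditional centering contracts $L^2$. Since $\mathbb Eh_i^2\le L^2$, we get $\mathbb E(n^{-1}\sum_ih_i)^2\le L^2/n+\beta^2$. ∎

**Lemma B.2.** *For the estimator (5.1), set*

$$b=\beta\mu z^{2^{J-1}-1},\qquad v=\frac{L\,\mathbf 1\{n_0<n\}}{\sqrt{\mu K}}+\beta\sqrt{\frac{\mu}{zK}} .$$

*Under Assumption 1, $|\widehat{\mathcal R}_{ML}-\widehat{\mathcal R}_{(1)}|\le b+Cv\sqrt p$ with probability at least $1-2\delta$. Under Assumption 2, $\|\widehat{\mathcal R}_{ML}-\widehat{\mathcal R}_{(1)}\|_2\le b+Cv$.*

*Proof.* Let $Y_d$ be the level-$d$ term of (5.1). Then $\overline Y_0=\widehat{\mathcal R}_{(m_0)}$, and $\overline Y_d=\widehat{\mathcal R}_{(m_d)}-\widehat{\mathcal R}_{(m_{d-1})}$ for $d\ge1$. Hence $\sum_d\overline Y_d=\widehat{\mathcal R}_{(m_{J-1})}$. By (B.2), this is within $b$ of $\widehat{\mathcal R}_{(1)}$ in $L^q$.

We apply Lemma A.1 to each $Y_d$. Exchange $O_s$ and $O_t$, and measure all changes in $L^q$. For $i\notin\{s,t\}$, the loss $\ell_{d,i}$ is unchanged unless $V_{d,i}$ contains $s$ or $t$. In that case it changes by at most $2\beta$, by Fact 2.1.

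*Levels $d\ge1$.* If $m_{d-1}=1$, then $Y_d=0$ and we set $v_d=0$. Otherwise, each summand $\ell_{d,i}-\ell_{d-1,i}$ has norm at most $2\beta m_{d-1}$. A summand with $i\in\{s,t\}$ therefore changes by at most $4\beta m_{d-1}$. We may take

$$a_t=\frac{(4\beta m_{d-1}+2\beta m_d)\mathbf 1\{t\le n_d\}+2\beta\,\#\{i\le n_d:t\in V_{d-1,i}\}}{n_d}.$$

The cardinality here is at most $m_{d-1}$, and its sum over $t$ is $n_dm_{d-1}$. Thus $\max_ta_t\le8\beta m_{d-1}/n_d$ and $\sum_ta_t\le8\beta m_{d-1}$. It follows that

$$v_d:=\Big(\sum_ta_t^2\Big)^{1/2}\le\frac{8\beta m_{d-1}}{\sqrt{n_d}}.$$

Put $\mu_d=\mu4^{-d}z^{2^d-1}$. We have $m_{d-1}\le2\mu_{d-1}$, $n_d\ge K2^{-d}\mu_d$ and $\mu_{d-1}^2/\mu_d=4^{2-d}\mu/z$. Therefore

$$v_d\le64\cdot2^{-d/2}\,\beta\sqrt{\mu/(zK)} .$$

*Level $0$.* In general we may take $a_t=(2L+2\beta m_0)\mathbf 1\{t\le n_0\}/n_0$. If $n_0=n$, both exchanged observations are still tested after the exchange. Matching the summands by observation, each of their two losses changes by at most $2\beta m_0$. We may then take $a_t=4\beta m_0/n$. Since $\mu\le m_0\le2\mu$, in both cases $v_0\le Cv$.

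*Summation.* We have shown that $\sum_dv_d\le Cv$. For $q=2$, use the triangle inequality. For $q=\infty$, Hölder's inequality gives

$$\mathbb E\exp\Big(u\sum_d(Y_d-\overline Y_d)\Big)\le\exp\Big(2u^2\big(\textstyle\sum_dv_d\big)^2\Big),$$

and Chernoff's bound finishes the proof. ∎

For the next two lemmas, rescale so that $L=1$, and let $\delta\le e^{-6}$. Call an estimator *$\varepsilon$-accurate* if $\mathbb P(|\widehat{\mathcal R}-\mathcal R_n|>\varepsilon)\le\delta$ for every problem on $[0,1]$ satisfying Assumption 1. Both lemmas allow adaptive sizes $|V_k|$.

The first lemma supplies the term $x$ in (4.1). It uses a maximum of ramps over many features, a device that Dewasurendra (2026) applied to the training error. Here the ramp selects a balanced feature rather than an extreme one.

**Lemma B.3.** *If an estimator is $\varepsilon$-accurate, then $\varepsilon\ge c\min(1,x)$.*

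*Proof.* Let $k=\lfloor\min(1/\beta,p/2)\rfloor\ge1$, and let $\nu\in\{0,1\}$ be the parity of $n$. Observations lie in $\{\pm1\}^N$, identified with a finite subset of $[0,1]$; we choose $N$ below. Given $\theta\in\{\pm1\}^N$, the coordinates are independent and coordinate $j$ equals $\theta_j$ with probability $4/5$. With $s_j$ the sum of coordinate $j$ over the training sample, let the loss at $o$ be

$$\beta\max_j\,(k-|s_j-\nu|)_+\mathbf 1\{o_j=1\}.$$

Assumption 1 holds, since a deletion changes each $s_j$ by one and $\beta k\le1$.

Draw $\theta$ uniformly. On the full sample the $s_j$ are then i.i.d., with

$$\pi(u):=\mathbb P(s_j=u)=\binom n{(n+u)/2}\Big(\frac25\Big)^n\frac{2^u+2^{-u}}2,\qquad u\equiv\nu\pmod 2 .$$

The binomial coefficient is largest at $u=\nu$. Summing over $|u|\le k$ gives $\gamma:=\mathbb P(|s_j-\nu|<k)\le\frac43\,2^k\pi(\nu)$.

Take $N=\lfloor1/\gamma\rfloor$. Let $E$ be the event that exactly one index $j$ has $|s_j-\nu|<k$, and that this index has $s_j=\nu$. Then

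$$\mathbb P(E)=N\pi(\nu)(1-\gamma)^{N-1}\ge\frac3{8e}2^{-k}.$$

Given a sample in $E$, the posterior odds of $\theta_j=1$ are $4^\nu$. The risk thus takes each of the values $4\beta k/5$ and $\beta k/5$ with posterior probability at least $1/5$. Any estimator therefore errs by at least $0.3\beta k$ with probability at least $2^{-k}/37$. This exceeds $e^{-p}$, because $k\le p/2$ and $p\ge6$. The same is then true for some fixed $\theta$, so $\varepsilon\ge0.3\beta k\ge c\min(1,x)$. ∎

For $M\in[2,\infty]$, let $N(M)$ be the number of indices that belong to some chosen set $V_k$ with $|V_k|<M$. Put

$$a(M)=\min\{\beta M/4,\ 1/8\},\qquad N_0(M)=\frac{p\,a(M)^2}{36\varepsilon^2}.$$

**Lemma B.4.** *Let $\beta\le1/4$, and consider an $\varepsilon$-accurate $B$-fit estimator. There is a single law $\mathbb P_0$ on its runs such that, for every $M\in[2,\infty]$ with $a(M)\ge6\varepsilon$,*

$$\mathbb P_0\big(N(M)\le N_0(M)\big)<2\delta^{1/3}.$$

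*Proof. Step 1: reduction to independent paths.* Call $F:\{0,\dots,n\}\to[-1,1]$ a *path* if its increments are at most $\beta$ in absolute value. Let $P$ be uniform on $[0,1]$. Cut $[0,1]$ into $H$ equal cells and attach a path to each cell.

After training on $t$ points, let the loss at $o$ be $0$ if $o$ is a training point. Otherwise let it be $F((n-t)_+)$, where $F$ is the path of the cell containing $o$. Assumption 1 holds, and $\mathcal R_n$ is the average of $F(0)$ over the cells.

Now draw the $H$ paths independently from a law $Q$. The accuracy guarantee survives averaging over this draw. As $H\to\infty$, the sample points fall in distinct cells with probability tending to one, and $\mathcal R_n\to\mathbb E_QF(0)$ in probability.

In the limiting experiment, $F_1,\dots,F_n$ are i.i.d. with law $Q$ and independent of the sample. A query $V$ returns $F_i(|V|)$ for $i\in V$ and zero elsewhere. Passing to the limit at each threshold $\varepsilon'>\varepsilon$, and then letting $\varepsilon'\downarrow\varepsilon$, we obtain in this experiment

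$$\mathbb P\big(|\widehat{\mathcal R}-\mathbb E_QF(0)|>\varepsilon\big)\le\delta\qquad\text{for every }Q.\tag{B.3}$$

*Step 2: the null law.* Let $j_*\ge1$ be the largest $j$ with $\beta2^j\le1/2$. For signs $\xi_0,\dots,\xi_{j_*}$, put

$$F=\sum_{j=0}^{j_*}\xi_j\varphi_j,\qquad\varphi_0\equiv\tfrac12,\qquad\varphi_j(m)=\beta\min\{2^{j-1},(2^j-m)_+\}\quad(j\ge1).$$

Then $|F|\le1$. Also, $\varphi_j(m+1)\ne\varphi_j(m)$ only when $j\ge1$ and $2^{j-1}\le m<2^j$, so $F$ is a path. Let $\mathbb P_0$ be the limiting experiment with independent fair signs. Its target is $0$.

*Step 3: the alternative at scale $M$.* If $M=\infty$, take $j=0$. Otherwise take the largest $j\le j_*$ with $2^j\le M$. In both cases $\varphi_j(0)\ge a(M)$, and $\varphi_j(m)=0$ for $m\ge M$.

Under $\mathbb P_1$, give $\xi_j$ the mean $\eta=3\varepsilon/\varphi_j(0)\le1/2$ and keep the other signs fair. The target is now $3\varepsilon$. Let

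$$E=\{N(M)\le N_0(M),\ |\widehat{\mathcal R}|\le\varepsilon\}.$$

By (B.3), $\mathbb P_1(E)\le\delta$.

*Step 4: change of measure.* The $j$-th sign of $F_i$ affects no answer until $i$ first lies in a query of size less than $M$. We may therefore draw these signs from an i.i.d. stream at the moments when they are first needed. Then $E$ is determined by the first $\lfloor N_0(M)\rfloor$ entries of the stream, together with independent variables that have the same law under $\mathbb P_0$ and $\mathbb P_1$.

For one entry, the likelihood ratio $d\mathbb P_0/d\mathbb P_1$ has second moment $(1-\eta^2)^{-1}\le e^{4\eta^2/3}$ under $\mathbb P_1$. Since $\eta^2N_0(M)\le p/4$, Cauchy–Schwarz gives

$$\mathbb P_0(E)^2\le\mathbb P_1(E)\,e^{p/3}\le\delta^{2/3}.$$

Applying (B.3) under $\mathbb P_0$, we conclude that $\mathbb P_0(N(M)\le N_0(M))\le\delta^{1/3}+\delta<2\delta^{1/3}$. ∎

## C DETAILED PROOFS

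### C.1 Proof of Proposition 3.1

We use the decoupling step of Bousquet, Klochkov and Zhivotovskiy (2020). For $i\notin T$, let $h_i(T)=\bar\ell(T,O_i)$. For $i\in T$, define $h_i(T)$ from $\bar\ell(T,O_i)$ by replacing $O_i$, in the training sample only, with an independent copy, and averaging over that copy.

Uniform stability gives $|h_i(T)-\bar\ell(T,O_i)|\le4\beta$. It also shows that changing any other observation changes $h_i(T)$ by at most $4\beta$. Moreover, $\mathbb E[h_i(T)\mid O_{-i}]=0$ and $\mathbb E[h_i(T)\mid O_i]=\psi_{|T|}(O_i)$.

Let $j(i)$ be the index of the fold containing $i$. The risks of the $K$ refitted models cancel, so

$$\widehat{\mathcal R}^{corr}_{CV}-\mathcal R_n=\frac1n\sum_i\Big[\bar\ell([n],O_i)+\bar\ell(T_{j(i)},O_i)-\frac1K\sum_j\bar\ell(T_j,O_i)\Big].$$

This is within $8\beta$ of $n^{-1}\sum_i(\psi_n(O_i)+g_i)$, where

$$g_i=h_i([n])+h_i(T_{j(i)})-\frac1K\sum_jh_i(T_j)-\psi_n(O_i).$$

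The $g_i$ satisfy Proposition A.1 with $b=12\beta$. Together with (B.1), this proves the claim. ∎

### C.2 Proof of Theorem 4.1

Let $L=1$. It suffices to show that every $\varepsilon$-accurate estimator has $\varepsilon\ge c\rho_B(\delta)$.

*Reductions.* By Lemma B.3, we may assume $x\le x_0$ for a small universal constant $x_0$. We may also replace $\varepsilon$ by $\max(\varepsilon,x)$, which changes it by at most a constant factor. Finally, we may assume $\varepsilon\le1/48$, since otherwise there is nothing to prove.

Put

$$U=\frac{576\varepsilon^2}{\beta^2p},\qquad N_\infty=\frac p{2304\varepsilon^2},\qquad\text{so that}\quad N_0(M)=\min\{M^2/U,\ N_\infty\}.$$

Since $N(\infty)\le n$, Lemma B.4 with $M=\infty$ gives $n>N_\infty$, that is, $\varepsilon>\sqrt{p/n}/48$. It remains to show that $\varepsilon\ge c\,\Phi_B(x)$.

*Growth of the validation sizes.* Define

$$W_0=p,\qquad M_k=\sqrt{UW_{k-1}},\qquad W_k=W_{k-1}+M_k\quad(1\le k\le B).$$

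We have $M_k\ge M_1=24\varepsilon/\beta\ge2$ and $a(M_k)\ge6\varepsilon$. So Lemma B.4 applies to each of $M_1,\dots,M_B,\infty$. Consequently there is a possible list of sizes, sorted as $s_1\le\dots\le s_B$, with

$$\sum_{l:\,s_l<M}s_l>N_0(M)\qquad\text{for all }M\in\{M_1,\dots,M_B,\infty\}.\tag{C.1}$$

Indeed, the left side is at least $N(M)$. For sizes fixed in advance, each inequality is deterministic and holds with positive $\mathbb P_0$-probability. For adaptive sizes, use a union bound and $2\delta^{1/3}\le1/(B+1)$.

We claim that $W_B>N_\infty$. Suppose not. Then $N_0(M_k)=W_{k-1}$ for all $k\le B$. If $k$ were the first index with $s_k\ge M_k$, the left side of (C.1) at $M_k$ would be at most $M_1+\dots+M_{k-1}<W_{k-1}$, a contradiction. Hence $s_k<M_k$ for all $k$. But then $\sum_ks_k<W_B\le N_\infty$, which contradicts (C.1) at $M=\infty$.

In terms of $w_k=\sqrt{W_k/U}$, we have obtained

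$$w_0=\frac x{24\varepsilon}\le\frac1{24},\qquad w_{k+1}=\sqrt{w_k^2+w_k},\qquad w_B>\frac x{1152\,\varepsilon^2}.\tag{C.2}$$

*Solving the recursion.* We always have $w_{k+1}\le w_k+1/2$. Thus $w_B\le B$, and $\varepsilon^2\ge x/(1152B)$. If $B\ge2B_0$, then $B\le2(B-B_0)$ and the proof is complete.

Suppose that $B<2B_0$. The same inequality gives $w_0\le2\sqrt{xB_0}$. For $x_0$ small enough, this is at most $x^{1/4}$, and $B_0\ge4$. By minimality of $B_0$ we have $x<2^{-2^{B_0-1}}$, so $w_0\le2^{-2^{B_0-3}}$. Since $w_{k+1}\le\sqrt{2w_k}$ whenever $w_k\le1$, induction gives

$$w_k\le2w_0^{2^{-k}}\le1\qquad\text{for }k\le\min(B,B_0-3).$$

If $B\le B_0-3$, then (C.2) yields $x/(1152\varepsilon^2)<2(x/\varepsilon)^{2^{-B}}$. As $(1-2^{-B})/(2-2^{-B})=\alpha_B$, this gives $\varepsilon\ge x^{\alpha_B}/2304$.

If $B\ge B_0-2$, then $w_B\le1+(B-B_0+3)/2$, and (C.2) yields

$$\varepsilon^2\ge\frac x{576\,(B-B_0+5)}.$$

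For $B>B_0$, the right side is at least $c\,\Phi_B(x)^2$. For $B_0-2\le B\le B_0$ the same holds, because $x\ge2^{-2^{B_0}}$ implies

$$\Phi_B(x)=\sqrt x\cdot x^{-1/(2^{B+2}-2)}\le4\sqrt x .\qquad∎$$

### C.3 Proof of Theorem 5.1

The number of fits is at most $J+2(K-1)\le2K+\log_2\log_2n$. In Lemma B.2 we have $n_0=n$, so $v=\beta\sqrt{2n}/K$. Also $b\le\beta\,(n/2)\,2^{1-\log_2n}=\beta$. Adding the bounds of Lemmas B.1 and B.2 proves both statements. ∎

### C.4 Proof of Theorem 5.2

Let $L=1$. If $x>1/4$ or $p>n/4$, then $\rho_B(\delta)\ge1/4$ and the zero estimator suffices. Assume otherwise.

Take $s\in[\sqrt x,1]$ and an integer $K$ with $1\le K\le ns^2/(4p)$. Use (5.1) with

$$\mu=p/s^2,\qquad z=(x/s^2)^2 .$$

These parameters are admissible, because $\mu\ge1$, $z\le1$ and $K\lceil\mu\rceil\le2K\mu\le n/2$. In Lemma B.2 they give

$$v\sqrt p=2s/\sqrt K,\qquad b=(x/s^2)^{2^J-1}.$$

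Apply Lemmas B.1 and B.2 at confidence parameter $\delta/5$, and note that $\log(5/\delta)\le2p$. With probability at least $1-\delta$,

$$|\widehat{\mathcal R}_{ML}-\mathcal R_n|\le C\Big(\sqrt{p/n}+x+\frac s{\sqrt K}\Big)+(x/s^2)^{2^J-1}.\tag{C.3}$$

*Case $B\le B_0$.* Take $J=B$, $K=1$ and $s=\max\{x^{\alpha_B},2\sqrt{p/n}\}$. This uses $B$ fits. Since $1-2\alpha_B=1/(2^{B+1}-1)$, the last term of (C.3) is at most $x^{\alpha_B}$. So (C.3) is at most $C\rho_B(\delta)$.

*Case $B>B_0$.* Take

$$J=B_0,\qquad s=2\max\{\sqrt x,\sqrt{p/n}\},\qquad K=\min\Big\{\Big\lceil\frac{B-B_0}2\Big\rceil,\Big\lfloor\frac{ns^2}{4p}\Big\rfloor\Big\}.$$

This uses at most $B_0+2(K-1)\le B$ fits. The last term of (C.3) is at most $4^{-(2^{B_0}-1)}\le2^{-2^{B_0}}\le x$. Moreover,

$$\frac s{\sqrt K}\le s\sqrt{\frac2{B-B_0}}+\sqrt{\frac{8p}n}\le C\big(\Phi_B(x)+\sqrt{p/n}\big).$$

Again (C.3) is at most $C\rho_B(\delta)$. Theorem 4.1 gives the matching lower bound.

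*Mean-square stability.* Use the same estimators with $p=6$. The $L^2$ parts of Lemmas B.1 and B.2 bound $\|\widehat{\mathcal R}_{ML}-\mathcal R_n\|_2$ by the right side of (C.3), and the zero estimator has $L^2$ error at most $1$. So the minimax root mean squared error is at most $C\rho_B(e^{-6})$.

Conversely, Assumption 1 implies Assumption 2. Theorem 4.1 with $\delta=e^{-6}$ therefore shows that every $B$-fit estimator has worst-case root mean squared error at least $c\,e^{-3}\rho_B(e^{-6})$. ∎
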